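\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}
\title{Multidimensional Confirmation Bias with a Neutral Source:\\
A Sharp Transition from Contraction to Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what confirmation bias can do to a social network once the usual
contraction condition fails. Agents hold opinions on $q$ topics, average them
over a fixed undirected network with self-weights at least $1/2$, and discount
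one static source according to opinion mismatch. They share a Lipschitz bias
profile that is smooth near zero mismatch and steepest there, with slope
$-\gamma$. For a source at the center of the opinion cube, every trajectory
converges if $\gamma\le2$. We prove that the model is universal for every
$\gamma>2$, provided that $q\ge2$ and every topic has positive weight in every
mismatch score. Given any continuous vector field on a cube and any accuracy,
one can choose the network, the innate opinions, and the common susceptibility
so that a linear readout of \emph{every} trajectory eventually follows that
field to that accuracy. In this regime, for the affine profile truncated at
zero and a fixed susceptibility close to one, finding an approximate steady
state is PPAD-complete and long-run prediction is PSPACE-hard. If mismatch is
instead scored topic by topic, the same networks converge under this profile,
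and a steady state can be computed in polynomial time.
\end{abstract}

\section{Introduction}

People do not form their views one issue at a time. Political attitudes and
everyday preferences tend to move together \cite{dellaposta}, and agreement
with a source on one subject affects its credibility on another. A basic
question for mathematical models is whether this coupling only shifts the
outcome of a discussion or changes which outcomes are possible.

We study this question for \emph{confirmation bias}, the preference for
information that agrees with one's current beliefs \cite{nickerson}. Mao,
Bolouki, and Akyol \cite{mao} model it by combining fixed peer weights with
source weights that decrease with opinion mismatch. Abedinzadeh and Akyol
\cite{source} extend the model to several topics. They prove convergence to a
unique steady state when a contraction factor $\kappa$ is below one, and they
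compute or bound that state. They also show numerically that scoring mismatch
separately on each topic changes the outcome. Their analysis does not cover
$\kappa>1$, where bias can be strong enough for history to matter.

Classical models give reason to expect simple behavior there. The DeGroot and
Friedkin--Johnsen (FJ) models \cite{degroot,fj} and the multidimensional FJ
model \cite{parsegov} are linear. The bounded-confidence model \cite{hk} can
cycle when confidence radii differ \cite{etesami,proskurnikov}, which makes
influence one-sided. Influence systems can be Turing-complete, but
bidirectional ones converge \cite{chazelle}. Deciding convergence of majority
dynamics is PSPACE-complete on directed graphs \cite{chistikov}. These complex
examples use discontinuous rules and asymmetric peer influence.

Our setting is more constrained in three ways: i) the update is Lipschitz and
the agents share one bias profile; ii) peers interact linearly over one fixed
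undirected graph; and iii) there is a single source, whose message never
changes. We show that it is nevertheless universal as soon as contraction is
lost.

The closest mathematical precedent is the realization of vector fields,
introduced by Pol\'a\v{c}ik \cite{polacik}. Vakulenko applies it to
two-component reaction--diffusion systems by tuning diffusion coefficients and
spatial inputs \cite{vakulenko}, and with Radulescu to networks of slow centers
and fast satellites \cite{radulescu}. Nijholt et al.\ \cite{nijholt} create
chaos in diffusive networks by designing the coupling. Cotler and Rubinfien
\cite{cotler} design a Turing-universal reaction law. Here the local law is
prescribed, all topics diffuse identically, and the conclusion holds on the
whole state space. The last property is what lets us prove that finding
\emph{any} steady state is hard.

The contributions are as follows:
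\begin{itemize}
\item For a neutral source, at least two topics, positive mismatch weights,
and any bias profile satisfying Assumption~\ref{a:profile}, we find the exact
threshold between convergence on all lazy undirected networks and emulation of
arbitrary vector fields. It is the contraction threshold of \cite{source}.
\item Above the threshold, for the truncated affine profile and susceptibility
close to one, steady-state computation is PPAD-complete at constant accuracy,
and prediction is PSPACE-hard.
\item For that profile, a steady state can be found in polynomial time at
every bias strength if mismatch is scored topic by topic, or if the source is
extreme on every topic.
\end{itemize}

Section~\ref{s:pre} fixes notation, and Section~\ref{s:model} describes the
model. Section~\ref{s:main} states the results on convergence, universality,
and fixed points. Section~\ref{s:end} concludes. Proofs are in the appendices.

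\section{Preliminaries}\label{s:pre}

Let $\I\triangleq[0,1]$ and $[n]\triangleq\{1,\dots,n\}$. We write $\one$ for
the all-one vector, $\circ$ for the entrywise product, and $\|\cdot\|$ for the
infinity norm and its induced matrix norm. Inequalities and scalar functions
act on vectors entrywise. We set $\sat(u)\triangleq\max\{-1,\min\{1,u\}\}$ and
$\osc(u)\triangleq\max_lu(l)-\min_lu(l)$. A superscript $+$ denotes the value
after one update.

There are $n$ agents and $q$ topics. Agent $i$ has expressed opinion
$x_i[t]\in\I^q$ and innate opinion $s_i\in\I^q$. The source has opinion
$y\in\I^q$. Define
\[
\underline r\triangleq\min_l\min\{y(l),1-y(l)\},\qquad
\overline r\triangleq1-\underline r .
\]
The source is \emph{neutral} if $y=\frac12\one$, in which case
$\underline r=\overline r=\frac12$.

\section{Opinion Dynamics Model}\label{s:model}

The state evolves by $x[t+1]=f(x[t])$, where $f:\I^{nq}\to\I^{nq}$ is given by
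\begin{equation}
x_i^+=\alpha\sum_{j=1}^nW(i,j)x_j
+(1-\alpha)\Bigl(s_i+\varphi\bigl(C|x_i-y|\bigr)\circ(y-s_i)\Bigr).
\label{e:model}
\end{equation}
\begin{enumerate}
\item The \emph{susceptibility} $\alpha\in(0,1)$ is common to all agents.
\item The \emph{social matrix} $W\in\I^{n\times n}$ is row-stochastic. A
\emph{network} means $W$ together with the innate opinions.
\item The \emph{mismatch matrix} $C\in\I^{q\times q}$ is row-stochastic. Its
row $l$ weights the disagreements that determine trust in the source on topic
$l$. If $C>0$, then $\pi$ denotes the probability vector with
$\pi^\top C=\pi^\top$.
\item The \emph{bias profile} $\varphi$ gives the share of non-social weight
that goes to the source.
\end{enumerate}

This is the model of \cite{source} with one source, identical layers, no
cross-topic social coupling, and source weights
$\frac{1-\alpha}{\alpha}\varphi(\cdot)$. Topics interact only through $C$. We
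use the following assumptions.

\begin{asm}\label{a:profile}
The profile $\varphi:[0,\infty)\to[0,1)$ is nonincreasing,
$\gamma$-Lipschitz, and continuously differentiable on some interval
$[0,\beta_0]$ with $\beta_0>0$. Moreover, $\varphi'(0)=-\gamma<0$.
\end{asm}

\begin{asm}\label{a:net}
The network is undirected and lazy: there are masses $m_i>0$ with
$m_iW(i,j)=m_jW(j,i)$, and $W(i,i)\ge\frac12$.
\end{asm}

\begin{asm}\label{a:step}
The update does not overshoot: $(1-\alpha)\gamma<1$.
\end{asm}

Assumption~\ref{a:profile} is in force throughout. For $0<\omega<1$, it covers
the exponential profile $\omega e^{-\gamma\beta/\omega}$ and the
\emph{truncated affine} profile
\begin{equation}
\varphi(\beta)=\max\{0,\omega-\gamma\beta\}.\label{e:affine}
\end{equation}
The latter is the affine rule of \cite{source}, cut off so that it stays
nonnegative when $\gamma$ is large.

\begin{rem}\label{r:kappa}
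The contraction factor of \cite{source} is
$\kappa=\alpha+(1-\alpha)\gamma\max_i\|s_i-y\|$, and $f$ is
$\kappa$-Lipschitz. For a neutral source, $\kappa<1$ on all networks exactly
when $\gamma<2$. For fixed $\alpha$ and $\gamma<2$, iteration then finds the
steady state within $\delta$ in $O(\log(1/\delta))$ steps.
\end{rem}

The next example is the basic component of our construction.

\begin{ex}\label{x:pair}
Take a neutral source and \eqref{e:affine} with $\omega=\frac12$ and
$\gamma=3$. Let $n=2$, $\alpha=0.9$, $W(1,2)=W(2,1)=\frac29$,
$s_1=\frac56\one$, and $s_2=\frac16\one$. Substitution shows that
\[
x_1=y+\tfrac1{24}(\xi+1)\one,\qquad x_2=y+\tfrac1{24}(\xi-1)\one
\]
is a fixed point for every $\xi\in[-1,1]$. Two friends on opposite sides of
the source can thus store a real number, like a line attractor in a neural
circuit \cite{seung}. Their innate opinions lie at distance $1/\gamma$ from
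the source, which is inside the open cube exactly when $\gamma>2$.
\end{ex}

\section{Convergence, Universality, and Fixed-Point Analysis}\label{s:main}

\subsection{Convergence Analysis}

We first record two convergent regimes. Both follow from standard arguments,
and they delimit the main theorem.

\begin{thm}\label{t:conv}
Let Assumption~\ref{a:net} hold.
\begin{enumerate}
\item[(a)] If $\gamma\overline r\le1$, every trajectory converges.
\item[(b)] If $C=I$, in particular if $q=1$, and Assumption~\ref{a:step}
holds, then every trajectory approaches the set of fixed points. Under
\eqref{e:affine}, it converges to one of them.
\end{enumerate}
\end{thm}

\subsection{Universality}

Choose $k$ disjoint pairs of agents $(j+,j-)$ and an \emph{amplitude} $b>0$.
The \emph{readout} $\xi(x)\in\R^k$ measures the mean opinion of each pair
relative to the source:
\[
\xi_j(x)\triangleq\frac1b\,\pi^\top\Bigl(\frac{x_{j+}+x_{j-}}2-y\Bigr).
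\]

\begin{defn}\label{d:em}
Let $F:\R^k\to\R^k$ and $0<\eta\le\varepsilon<\frac14$. A state $x$ is
\emph{accurate} if $\xi=\xi(x)$ and $\xi^+=\xi(f(x))$ satisfy
$\|\xi\|\le1+\varepsilon$, $\|\xi^+-\xi\|\le\varepsilon$, and, for all $j$,
\begin{equation}
\begin{aligned}
\xi_j^+-\xi_j&\ge\eta\,(F_j(\xi)-\varepsilon)&&\text{if }\xi_j\le1-\varepsilon,\\
\xi_j^+-\xi_j&\le\eta\,(F_j(\xi)+\varepsilon)&&\text{if }\xi_j\ge-1+\varepsilon.
\end{aligned}\label{e:acc}
\end{equation}
A network \emph{$\varepsilon$-emulates} $F$ if, for some readout and step
$\eta$:
\begin{enumerate}
\item[(i)] there is $T$ such that $x[t]$ is accurate for all $t\ge T$ and all
$x[0]\in\I^{nq}$;
\item[(ii)] there is a continuous right inverse $\iota:[-1,1]^k\to\I^{nq}$ of
the readout such that trajectories starting in its range are accurate for all
$t\ge0$.
\end{enumerate}
\end{defn}

Away from the faces of $[-1,1]^k$, condition \eqref{e:acc} is Euler's method
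for $\dot\xi=F(\xi)$ with velocity error at most $\varepsilon$. The faces act
as walls. The following is our main result.

\begin{thm}\label{t:univ}
Let $q\ge2$, $C>0$, and $\gamma\underline r>1$. For every $k$, every
continuous $F:\R^k\to\R^k$, and every $\varepsilon\in(0,\frac14)$, there are
$\alpha$ and a connected network that satisfy Assumptions~\ref{a:net}
and~\ref{a:step} and $\varepsilon$-emulate $F$.

Under \eqref{e:affine}, there are $\alpha_0<1$ and $b>0$, depending only on
$(\varphi,C,y)$, such that every $\alpha\in[\alpha_0,1)$ and the amplitude $b$
can be used for all $k$, $F$, and $\varepsilon$.
\end{thm}

\begin{rem}
The proof joins pairs like those in Example~\ref{x:pair} by paths of weakly
influential agents. A small opinion shift that travels along a path is
multiplied by the response matrices of its agents. The product is
$R_1\cdots R_L$ in one direction and $R_L\cdots R_1$ in the other. With one
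topic, these are the same positive number. With two coupled topics the factors
need not commute, and innate opinions can set the signs of the two gains
independently. An undirected network of averaging agents can therefore
implement any signed, directed interaction.
\end{rem}

\begin{cor}\label{c:sharp}
Let the source be neutral, $q\ge2$, and $C>0$. If $\gamma\le2$, all
trajectories converge on every network satisfying Assumption~\ref{a:net}. If
$\gamma>2$, Theorem~\ref{t:univ} applies, and $f$ has positive topological
entropy for some $\alpha$ and some network satisfying Assumptions~\ref{a:net}
and~\ref{a:step}.
\end{cor}

Edge weights and unequal degrees are not essential.

\begin{cor}\label{c:graph}
In Theorem~\ref{t:univ}, assume \eqref{e:affine} with rational
$\omega,\gamma,C,y$ and rational $\alpha\in[\alpha_0,1)$. Then $W$ can be taken
to be the lazy random walk on an unweighted regular graph, with loops allowed.
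\end{cor}

\begin{rem}
The off-diagonal entries of $C$ may be arbitrarily small. For instance, the
weights $(0.95,0.05)$ of \cite[Example~1]{source} suffice. Replacing them by
$(1,0)$ turns every network of Theorem~\ref{t:univ} into a gradient system, to
which Theorem~\ref{t:conv}(b) applies. The constructed networks also have
$\kappa\le1+O(\varepsilon)$.
\end{rem}

\subsection{Fixed-Point Analysis}

A fixed point always exists by Brouwer's theorem. In two cases one can be
found efficiently without any contraction.

\begin{thm}\label{t:easy}
Assume \eqref{e:affine} with rational data. If $C=I$ or $y\in\{0,1\}^q$, an
exact fixed point can be computed in polynomial time, for every $\gamma$,
$\alpha$, and row-stochastic $W$.
\end{thm}

In the universal regime the problem is as hard as computing Nash equilibria.

\begin{thm}\label{t:hard}
Assume \eqref{e:affine}. Fix $q\ge2$ and rational $\omega,\gamma,C,y,\alpha$
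with $C>0$, $\gamma\underline r>1$, and $\alpha\in[\alpha_0,1)$. The input is a
rational network satisfying Assumption~\ref{a:net}.
\begin{enumerate}
\item[(a)] There is a constant $\delta>0$ such that finding $x$ with
$\|f(x)-x\|\le\delta$ is PPAD-complete, even for connected networks of bounded
degree.
\item[(b)] Given also $x[0]$ and one pair of agents, it is PSPACE-hard to
distinguish whether their readout stays below $-0.9$ at all times or eventually
stays above $0.9$. The amplitude $b$ is a constant.
\end{enumerate}
\end{thm}

For a neutral source, Remark~\ref{r:kappa} and Theorem~\ref{t:hard} give a
computational transition at $\gamma=2$. Below it, the task in (a) takes a
number of updates that does not depend on the network. Above it, with $\alpha$
close to one, the task has no polynomial-time algorithm unless all of PPAD
does.

\section{Conclusion}\label{s:end}

For a neutral source and coupled mismatch scores, the contraction condition of
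\cite{source} marks the boundary between convergence and universality. With
the truncated affine profile, it also marks the onset of computational
hardness. Both phenomena need more than one topic. The results bear on source
design as well: a steady state for an all-or-nothing message is always easy to
find, whereas for an interior message this can be PPAD-hard.

These are worst-case statements. The networks are tuned, the emulated motion is
slow, and its amplitude may be small. We make no claim about typical empirical
networks. For a non-neutral source, our results leave a gap between
$\gamma\overline r\le1$ and $\gamma\underline r>1$. Profiles that are steepest
away from zero, such as Gaussian ones, are not covered.

\appendices

\section{Proof of Theorem~\ref{t:conv}}

All appendices use the notation
\[
h\triangleq1-\alpha,\quad z_i\triangleq x_i-y,\quad d_i\triangleq s_i-y,\quad
\psi\triangleq1-\varphi,\quad p\triangleq\psi(0)>0,\quad
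\Psi(z)\triangleq\psi(C|z|).
\]
We call $d_i$ the \emph{offset} of agent $i$. The map $\Psi$ is
$\gamma$-Lipschitz with values in $[p,1]^q$, and \eqref{e:model} becomes
\begin{equation}
z_i^+=\alpha\sum_jW(i,j)z_j+h\,d_i\circ\Psi(z_i).\label{e:z}
\end{equation}

(a) The matrix $2W-I$ is row-stochastic, and $z\mapsto d_i\circ\Psi(z)$ is
$\gamma\overline r$-Lipschitz. Hence
$f=\frac\alpha2\,\mathrm{id}+(1-\frac\alpha2)f_0$ for a nonexpansive self-map
$f_0$ of the cube. On a compact convex subset of a Banach space, the iterates of
a proper convex combination of the identity and a nonexpansive self-map
converge \cite{ishikawa}.

(b) The topics decouple, so let $q=1$. As for symmetric neural networks
\cite{marcus}, define
\[
\mathcal E(z)\triangleq\sum_im_i\Bigl(\frac{z_i^2}2-\frac\alpha2z_i(Wz)_i
-hd_i\int_0^{z_i}\psi(|u|)\,du\Bigr).
\]
In the inner product weighted by $m$, the matrix $W$ is self-adjoint and
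positive semidefinite, and $\nabla\mathcal E(z)=z-z^+$. Since $|d_i|\le1$,
\[
\mathcal E(z^+)\le\mathcal E(z)-\tfrac12(1-h\gamma)\|z^+-z\|_m^2 .
\]
Thus the increments tend to zero, and every limit point is fixed.

Under \eqref{e:affine}, $\mathcal E$ is $C^1$ and semialgebraic. For such a
function, a bounded sequence converges if each step decreases $\mathcal E$ by
a fixed multiple of $\|z^+-z\|^2$ and satisfies
$\|\nabla\mathcal E(z^+)\|=O(\|z^+-z\|)$ \cite[Theorem~2.9]{attouch}. The last
condition holds because $\nabla\mathcal E$ is Lipschitz.\hfill$\square$

\section{Proof of Theorem~\ref{t:univ}}

In terms of the \emph{rates} $w_{ij}\triangleq\alpha W(i,j)/h$,
equation~\eqref{e:z} reads
\begin{equation}
z_i^+=z_i+h\Bigl(-z_i+d_i\circ\Psi(z_i)+\sum_{j\ne i}w_{ij}(z_j-z_i)\Bigr).
\label{e:rate}
\end{equation}
Any masses, nonnegative rates, and offsets with
\begin{equation}
m_iw_{ij}=m_jw_{ji},\qquad h\sum_{j\ne i}w_{ij}\le\frac\alpha2,\qquad
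\|d_i\|\le\underline r\label{e:adm}
\end{equation}
define a network satisfying Assumption~\ref{a:net}. We first build the
connecting paths, then emulate affine fields, and then general fields.

\subsection{Paths with Prescribed Gains}

Consider a path of $L$ agents with offsets $\|d_i\|\le1/(2\gamma)$, each having
rate $\varrho\in[0,1]$ to its two neighbors. Hold the boundary values at
$\zeta_0=z$ and $\zeta_{L+1}=z'$. The equilibrium equations are
\begin{equation}
(1+2\varrho)\zeta_i=d_i\circ\Psi(\zeta_i)+\varrho(\zeta_{i-1}+\zeta_{i+1}),
\qquad i\in[L].\label{e:path}
\end{equation}
After division by $1+2\varrho$, the right side is a contraction. So there is a
unique solution $\zeta^*(z,z')$. It is Lipschitz in $(z,z')$, continuous in
$\varrho$, and bounded in norm by the largest of $\|z\|$, $\|z'\|$, and the
$\|d_i\|$.

\begin{lem}\label{l:path}
For every $\tau\in\{-1,1\}^2$ there is such a path for which, for all small
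$\varrho>0$, the map $\zeta^*$ is $C^1$ near $(0,0)$ and the gains
\[
G_\tau\triangleq\varrho\,\pi^\top\frac{\partial\zeta_1^*}{\partial z'}(0,0)\one,
\qquad
G'_\tau\triangleq\varrho\,\pi^\top\frac{\partial\zeta_L^*}{\partial z}(0,0)\one
\]
have signs $\tau_1$ and $\tau_2$. Under \eqref{e:affine}, $\zeta^*$ is affine
near $(0,0)$.
\end{lem}

\begin{proof}
Let $d$ be small with no zero entry. An isolated agent with offset $d$ has an
equilibrium $\zeta=d\circ\Psi(\zeta)$, which satisfies $\sign\zeta=\sign d$ and
$\|\zeta\|\le\|d\|$. Near it, the map $d\circ\Psi(\cdot)$ is $C^1$, and it is
affine under \eqref{e:affine}. Its Jacobian at $\zeta$ is $J(d)+o(\|d\|)$,
where
\[
J(d)\triangleq\gamma\diag(d)\,C\diag(\sign d).
\]

Let $\mathcal D$ be the finite set of vectors with $|d(l)|\,C(l,l)\in\{1,2\}$
for all $l$. Writing $\sigma=\sign d$, we have
$J(d)(l,l')=\gamma|d(l)|C(l,l')\sigma_l\sigma_{l'}$. Hence
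$\sum_{d\in\mathcal D}J(d)$ is a positive multiple of $I$.

These matrices also span $\R^{q\times q}$. Indeed, suppose $Y$ is orthogonal
to all of them. Varying $|d(l)|$ gives
$\sum_{l'}Y(l,l')C(l,l')\sigma_{l'}=0$ for all $l$ and $\sigma$. Since $C>0$,
this forces $Y=0$. It follows that every matrix $X$ satisfies
\[
X+\lambda I=\sum_{d\in\mathcal D}c_dJ(d)
\quad\text{for some }\lambda\in\R\text{ and coefficients }c_d>0 .
\]

Form a \emph{block} for $X$ by listing agents with offsets $c_dd/N$,
$d\in\mathcal D$, in a fixed order and repeating the list $N$ times. Let $J_i$
be the Jacobian of agent $i$ at its isolated equilibrium, and let
$R_i\triangleq(I-J_i)^{-1}$. The product of the $R_i$ over one list, in either
direction, is $I+(X+\lambda I)/N+o(1/N)$. So the product over the block, in
either direction, tends to $e^\lambda e^X$ as $N\to\infty$.

Since $q\ge2$, there are vectors $g,g'$ with $\pi^\top g=0$,
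$g'^\top\one=0$, and $g'^\top g=1$. Set
\[
X_1=(\tau_1-1)\one g'^\top,\qquad X_2=g\pi^\top,\qquad
X_3=(\tau_2-1)\one g'^\top .
\]
Each matrix has square zero. Therefore $e^{X_3}\one=\one$,
$e^{X_2}\one=\one+g$, and $e^{X_1}(\one+g)=\tau_1\one+g$. This and the
symmetric computation give
\[
\pi^\top e^{X_1}e^{X_2}e^{X_3}\one=\tau_1,\qquad
\pi^\top e^{X_3}e^{X_2}e^{X_1}\one=\tau_2 .
\]
Concatenate the blocks for $X_1,X_2,X_3$. For a large fixed $N$, all offsets
have norm at most $1/(2\gamma)$, and the numbers $\pi^\top R_1\cdots R_L\one$
and $\pi^\top R_L\cdots R_1\one$ have signs $\tau_1$ and $\tau_2$.

As $\varrho\to0$, the point $\zeta^*(0,0)$ tends to the isolated equilibria.
For small $\varrho$, the implicit function theorem thus gives the stated
regularity. Linearizing \eqref{e:path} gives
$\dot\zeta_i=\varrho(R_i+o(1))(\dot\zeta_{i-1}+\dot\zeta_{i+1})$. In the
Neumann series of this system, the lowest-order term that links the two ends
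crosses the path once. Hence
\[
\frac{\partial\zeta_1^*}{\partial z'}=\varrho^L\bigl(R_1\cdots R_L+o(1)\bigr),
\qquad
\frac{\partial\zeta_L^*}{\partial z}=\varrho^L\bigl(R_L\cdots R_1+o(1)\bigr).
\qedhere
\]
\end{proof}

Fix these four paths and a common $\varrho$. The vectors $(G_\tau,G'_\tau)$
lie in the four open quadrants. So every vector in $\R^2$ is a nonnegative
combination of them, with coefficients bounded by a constant times its norm.
Also, zero is a combination of them with all coefficients positive.

\subsection{Affine Fields}

\begin{lem}\label{l:aff}
Theorem~\ref{t:univ} holds for $F(\xi)=K\xi+a$.
\end{lem}

\begin{proof}
For $M\ge1$, an $(\varepsilon/M)$-emulation of $F/M$ with step $\eta$ is an
$\varepsilon$-emulation of $F$ with step $\eta/M$. We may therefore assume
\begin{equation}
|a_j|+\sum_{j'}\bigl(|K_{jj'}|+|K_{j'j}|\bigr)\le1\qquad\text{for all }j.
\label{e:norm}
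\end{equation}
All constants below, including those in $O(\cdot)$, depend only on
$(\varphi,C,y)$.

\emph{Step 1: parameters.} Let $\mu>0$ be small. Choose
$0<b\le\underline r/2$ so small that $w\triangleq p/(2\gamma b)\ge1$ and,
whenever $\|z\|,\|z'\|\le3b$,
\begin{equation}
\bigl\|\Psi(z)-p\one-\gamma C|z|\bigr\|\le\mu^2b,\qquad
\bigl\|\zeta^*(z,z')-\zeta^*(0,0)-D\zeta^*(0,0)(z,z')\bigr\|\le\mu^2b
\label{e:lin}
\end{equation}
for all four paths. Take any $0<h\le1/(2w+5+\gamma)$, so that
Assumption~\ref{a:step} holds. Under \eqref{e:affine}, both left sides in
\eqref{e:lin} vanish for small $b$. In that case $b$ and the bound on $h$ can
be fixed independently of $\mu$, which defines $b$ and $\alpha_0$ in the
theorem.

\emph{Step 2: the network.} For each $j\in[k]$, create agents $j+$ and $j-$ of
mass one, with rate $w$ between them. For $j<j'$, write
\[
2(K_{jj'},K_{j'j})=\sum_\tau\theta_\tau(G_\tau,G'_\tau),\qquad
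0\le\theta_\tau=O(|K_{jj'}|+|K_{j'j}|).
\]
If $j'=j+1$, add a fixed positive representation of zero, which makes the
network connected. For each coefficient $\theta=\theta_\tau>0$, insert a path
of type $\tau$ from $j+$ to $j'+$. Its agents have mass $\mu\theta$ and rate
$\varrho$ to both neighbors. Each of $j+$ and $j'+$ has rate
$\mu\theta\varrho$ to the adjacent end of the path. By \eqref{e:norm}, the
coefficients $\theta$ at any pair sum to $O(1)$.

The paths contribute $\mu\Phi_j$ to the bracket in \eqref{e:rate} for agent
$j+$, where
\[
\Phi_j\triangleq\sum_{\text{paths at }j}\theta\varrho\,(\zeta_{\rm end}-z_{j+}).
\]
Let $\Phi_j^0\triangleq\sum\theta\varrho\,\zeta^*_{\rm end}(0,0)$, with the
same range of summation. Give the pair the offsets
\[
d_{j+}=\Bigl(\frac1\gamma+\mu c_j+\mu bc'_j\Bigr)\one-\frac\mu p\Phi_j^0,
\qquad d_{j-}=-\Bigl(\frac1\gamma+\mu c_j\Bigr)\one .
\]
The scalars $c_j,c'_j=O(1)$ are specified in Step~4. Since
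$1/\gamma<\underline r$, conditions \eqref{e:adm} hold for small $\mu$.

Put $u_j=(z_{j+}+z_{j-})/2$, $v_j=(z_{j+}-z_{j-})/2$, and
$\Psi_\pm=\Psi(z_{j\pm})$, so that $\xi_j=\pi^\top u_j/b$. Omitting the index
$j$, we get from \eqref{e:rate}
\begin{align}
u^+&=(1-h)u+h\Bigl(\frac{\Psi_+-\Psi_-}{2\gamma}+\frac\mu2P\Bigr),\label{e:u}\\
v^+&=(1-h-2hw)v+h\Bigl(\frac{\Psi_++\Psi_-}{2\gamma}+O(\mu)\Bigr),\label{e:v}\\
P&\triangleq c(\Psi_+-\Psi_-)+bc'\Psi_+
-\frac1p\Phi^0\circ(\Psi_+-p\one)+\Phi-\Phi^0 .\label{e:P}
\end{align}

\emph{Step 3: global attraction.} Let $\hat u_j$ be $u_j$ clipped to
$[-b,b]^q$. Taking maxima over all pairs or all paths, define
\begin{align*}
V_1&=\max\|u_j-\hat u_j\|,&V_2&=\max\|v_j-b\one\|,\\
V_3&=\max\osc(u_j),&V_4&=\max\|\zeta-\zeta^*(u_j+b\one,u_{j'}+b\one)\|.
\end{align*}
Let $S=V_1+\dots+V_4$ and $E=\mu(b+S)$. We have $\|z_{j\pm}\|\le2b+S$. Since
$\Psi$ and $\zeta^*$ are Lipschitz, \eqref{e:P} gives $\mu P=O(E)$.

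We need three estimates, valid at every state:
\begin{align}
\Bigl\|\frac{\Psi_+-\Psi_-}{2\gamma}\Bigr\|&\le\|v\|\le b+V_2,\label{e:i1}\\
\Bigl\|\frac{\Psi_+-\Psi_-}{2\gamma}-C\hat u\Bigr\|&\le V_1+V_2+O(E),\label{e:i2}\\
\Bigl\|\frac{\Psi_++\Psi_-}{2\gamma}-(1+2w)b\one\Bigr\|&\le V_1+V_2+O(E).\label{e:i3}
\end{align}
The first is the Lipschitz bound. For the other two, note that $z_\pm$ lies
within $V_1+V_2$ of $\hat u\pm b\one$. Apply \eqref{e:lin} at those points,
using $|\hat u\pm b\one|=b\one\pm\hat u$ and $p/\gamma=2wb$.

Let $\nu\in(0,\frac12]$ be the least entry of $C$. We claim that
\begin{align*}
V_1^+&\le(1-h)V_1+h\bigl(V_2+O(E)\bigr),\\
V_2^+&\le(1-2hw)V_2+2hw\bigl(\tfrac12V_1+O(E)\bigr),\\
V_3^+&\le(1-\nu h)V_3+\nu h\,O(V_1+V_2+E),\\
V_4^+&\le(1-\tfrac h2)V_4+\tfrac h2\,O(V_1+V_2+V_3+E).
\end{align*}
The first line follows from \eqref{e:u} and \eqref{e:i1}. The second follows
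from \eqref{e:v} and \eqref{e:i3}, because $w\ge1$ and $\mu/w=O(\mu b)$. The
third follows from \eqref{e:u}, \eqref{e:i2}, and
$\osc(C\hat u)\le(1-\nu)\osc(u)$. For the fourth, the update of a path with
fixed boundary values contracts by the factor $1-h/2$. The actual boundary
values differ by at most $V_2$ from those in the definition of $V_4$, which
adds $O(hV_2)$. Finally, the reference point $\zeta^*$ moves by at most a
constant times
\begin{equation}
\max_j\|u_j^+-u_j\|=h\,O(V_1+V_2+V_3+E),\label{e:speed}
\end{equation}
where we used \eqref{e:u} and \eqref{e:i2} again.

Set $V=\max\{V_1/3,\,V_2/2,\,V_3/M_3,\,V_4/M_4\}$, choosing first $M_3$ and
then $M_4$ to be large constants. Each of the four entries $U$ then satisfies
\[
U^+\le(1-\lambda)V+\lambda\bigl(\tfrac34V+O(E)\bigr)
\quad\text{for some }\lambda\in[\nu h,1].
\]
For small $\mu$, the term $O(E)$ is at most $(V+V_0)/8$, where $V_0$ is a
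positive constant times $\mu b$. Thus
\begin{equation}
V^+-V_0\le(1-\nu h/8)\max\{V-V_0,0\}.\label{e:lyap}
\end{equation}
The set $\mathcal N\triangleq\{V\le2V_0\}$ is therefore forward invariant, and
all trajectories enter it within a common finite time.

For $\xi\in[-1,1]^k$, define $\iota(\xi)$ by setting
$z_{j\pm}=b(\xi_j\pm1)\one$ and placing each path at its equilibrium. All
coordinates are within $\underline r$ of $y$, so this is a valid state. It
depends continuously on $\xi$, has readout $\xi$, and has $V=0$. It remains to
show that all states in $\mathcal N$ are accurate.

\emph{Step 4: motion of the readout.} On $\mathcal N$,
\[
u_j=b\xi_j\one+O(\mu b),\qquad v_j=b\one+O(\mu b),\qquad|\xi_j|\le1+O(\mu),
\]
and $\|\xi^+-\xi\|=O(h\mu)$ by \eqref{e:speed}. In particular, $v_j>0$ and
$\|z_{j\pm}\|\le3b$. Let $\tilde u_j=(|u_j+v_j|-|u_j-v_j|)/2$, which is $u_j$
clipped to $[-v_j,v_j]$. By \eqref{e:lin}, \eqref{e:u}, and
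$\pi^\top C=\pi^\top$,
\begin{equation}
\xi_j^+-\xi_j=\frac hb\,\pi^\top(\tilde u_j-u_j)
+h\mu\Bigl(\frac{\pi^\top P_j}{2b}+O(\mu)\Bigr).\label{e:slow}
\end{equation}
The first term is the wall. There is a constant $M_0$ such that
$\xi_j\le1-M_0\mu$ implies $u_j\le v_j$, and then this term is nonnegative.
Likewise, it is nonpositive if $\xi_j\ge-1+M_0\mu$.

To evaluate $P_j$, note that
$\Psi_\pm=(p+\gamma b(1\pm\xi_j))\one+O(\mu b)$ on $\mathcal N$. Each path is
within $O(\mu b)$ of $\zeta^*(b(1+\xi_j)\one,b(1+\xi_{j'})\one)$. By
\eqref{e:lin}, a path of type $\tau$ from $j$ to $j'$ contributes
\[
\theta b\bigl(H_\tau(1+\xi_j)+G_\tau(1+\xi_{j'})+O(\mu)\bigr)
\]
to $\pi^\top(\Phi_j-\Phi_j^0)$, where $H_\tau$ is a constant. The contribution
at its other end has the same form, with $j$ and $j'$ exchanged, gain
$G'_\tau$, and another constant $H'_\tau$. The choice of the coefficients
$\theta$ now gives
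\[
\frac{\pi^\top P_j}{2b}=\gamma c_j\xi_j
+\frac{c'_j}2\bigl(p+\gamma b(1+\xi_j)\bigr)+A_j\xi_j+A'_j
+\sum_{j'\ne j}K_{jj'}\xi_{j'}+O(\mu).
\]
Here $A_j,A'_j=O(1)$ are determined by the paths at $j$ and do not depend on
$c_j$ or $c'_j$. Choose $c'_j$ so that the constant term equals $a_j$. Then
choose $c_j$ so that the coefficient of $\xi_j$ equals $K_{jj}$. Both are
$O(1)$, as required in Step~2.

The bracket in \eqref{e:slow} is now $F_j(\xi)+O(\mu)$. Taking $\mu$ to be a
small constant times $\varepsilon$, and $\eta=h\mu$, completes the proof.
\end{proof}

\subsection{General Fields}

Call $F(\xi)=K\xi+a+B\sat(D\xi+a')$ a \emph{ramp field}, where the inner
dimension is arbitrary. Ramp fields are uniformly dense in the continuous
fields on $[-2,2]^k$ \cite{cybenko}. So it suffices to emulate them. We use
fast auxiliary variables, in the spirit of recurrent-network approximation
\cite{funahashi,radulescu}, and let the walls supply the saturation.

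Set
\[
M=\|D\|\bigl(2\|K\|+\|a\|+2\|B\|+1\bigr),\qquad
\delta=\frac{\varepsilon}{6(1+\|B\|)},\qquad
\varepsilon'=\frac{\delta}{M+1+6\|D\|}.
\]
By Lemma~\ref{l:aff}, some network $\varepsilon'$-emulates the affine field
\[
(\xi,\chi)\mapsto\Bigl(K\xi+a+B\chi,\ \frac{2(M+2)}\delta(D\xi+a'-\chi)\Bigr).
\]
Consider a trajectory from a time after which it is accurate. Let $\bar\xi$ be
$\xi$ clipped to $[-1+2\varepsilon',1-2\varepsilon']^k$, so that
$\|\xi-\bar\xi\|\le3\varepsilon'$. Let $\bar\chi=\sat(D\bar\xi+a')$. If
$|\xi_j|>1-\varepsilon'$, then $\bar\xi_j$ does not change in the next step.
Otherwise both inequalities in \eqref{e:acc} apply. Hence $\bar\chi$ moves by
at most $M\eta$ per step.

Suppose that $\chi_i-\bar\chi_i>\delta$. Then $\chi_i>-1+\varepsilon'$ and
$\bar\chi_i<1$, and the latter gives $(D\bar\xi+a')_i\le\bar\chi_i$. Since
$3\|D\|\varepsilon'\le\delta/2$, the field of $\chi_i$ is at most $-(M+2)$. By
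\eqref{e:acc}, the difference $\chi_i-\bar\chi_i$ falls by at least $\eta$. The
case $\chi_i-\bar\chi_i<-\delta$ is symmetric. In every step, the difference
changes by at most $\varepsilon'+M\eta\le\delta$.

It follows that $\|\chi-\bar\chi\|\le2\delta$ holds after at most $3/\eta$
steps, and that this inequality persists once it holds. The field of $\xi$ is
then within $\frac52\delta\|B\|\le\varepsilon/2$ of $F(\xi)$. So the network
$\varepsilon$-emulates $F$, with initial states $\iota(\xi,\bar\chi)$. This
proves Theorem~\ref{t:univ}.\hfill$\square$

\begin{rem}\label{r:poly}
Under \eqref{e:affine} with fixed rational parameters, the four paths,
$\varrho$, and $b$ can be chosen rational. Then $\zeta^*$ is a rational affine
map on the range used. Given a rational ramp field and a rational
$\varepsilon$, the network and the values of $\iota$ at rational points are
rational and computable in polynomial time.
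\end{rem}

\section{Proofs of Corollaries~\ref{c:sharp} and~\ref{c:graph}}

\begin{proof}[Proof of Corollary~\ref{c:sharp}]
By Theorems~\ref{t:conv} and~\ref{t:univ}, only the entropy claim remains. Let
$H$ be the standard horseshoe, which maps a closed planar disc $Q$ into its
interior. Choose coordinates so that $Q$ contains $[-1,1]\times\{0\}$ and
there are disjoint closed intervals $I_0,I_1\subset(-1,1)$ with the following
property. The first coordinate of $H$ is below $-1$ on the points of $Q$ over
one endpoint of $I_i$, and above $1$ on the points over the other. Let $F$ be a
smooth field that suspends $H$ in a solid torus inside $(-1,1)^3$, with unit
angular velocity.

Emulate $F$ with small $\varepsilon$, start in $\iota(Q)$, and interpolate the
readout linearly. It crosses the section transversally at points
$P_0,P_1,\ldots\in Q$, which depend continuously on the initial state. By
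Gronwall's inequality, $P_{i+1}$ is uniformly close to $H(P_i)$.

Suppose the first coordinate of $P_i$ covers $[-1,1]$ along an arc of initial
states. For each of $I_0$ and $I_1$, there is a subarc on which it runs through
exactly that interval. On this subarc the first coordinate of $P_{i+1}$ covers
$[-1,1]$. By induction, all $2^N$ itineraries of length $N$ occur, and each
takes $O(N/\eta)$ steps. Trajectories that remain sufficiently close have
close crossing points, and hence the same itinerary. Thus these $2^N$
trajectories are pairwise separated by a distance independent of $N$, and the
entropy is positive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:graph}]
Take a rational network that $(\varepsilon/2)$-emulates $F$, and scale its
masses to integers. The numbers $p_{ij}=(2W-I)(i,j)/m_j\in[0,1]$ are
symmetric. Let $M\ge2$ be a common denominator. Replace agent $i$ by the class
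$[m_i]\times\mathbb Z_M\times\mathbb Z_M^N$, whose members all have innate
opinion $s_i$. Join $(\cdot,a,u)$ in class $i$ to $(\cdot,a',u')$ in class $j$
when
\[
(a+a'+u^\top u')\bmod M\in\{0,\dots,Mp_{ij}-1\}.
\]
Each member of class $i$ has $(2W-I)(i,j)M^{N+1}$ neighbors in class $j$, a
loop counting once. So the graph is regular, and states that are constant on
classes evolve as in the original network.

Expand each adjacency block in the characters of $\mathbb Z_M$. For a
nontrivial character $\chi$, the matrix $[\chi(u^\top u')]$ is an $N$-fold
tensor power with spectral norm at most $M^N2^{-N/2}$. Hence the lazy walk has
norm $\frac12+o(1)$ on vectors with zero class sums, as $N\to\infty$. Use the
Euclidean norm with topic weights $\pi$. By Jensen's inequality and
$\|d_i\|\le\frac12$, the map $d_i\circ\Psi(\cdot)$ is $(\gamma/2)$-Lipschitz in
this norm. For large $N$, each update therefore multiplies the distance to the
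class-constant states by at most
$\alpha(\frac12+o(1))+h\gamma/2<1$.

Read out one member of each relevant class. For all large $t$, uniformly in
$x[0]$, the state $x[t-T]$ is arbitrarily close to a class-constant state. The
$T$th iterate of that state is accurate with tolerance $\varepsilon/2$. By
uniform continuity, $x[t]$ is accurate with tolerance $\varepsilon$.
Class-constant initial states supply $\iota$.
\end{proof}

\section{Proof of Theorem~\ref{t:easy}}

We use monotone pivoting, as for complementarity problems with $Z$-matrices
\cite{chandrasekaran}. If $y\in\{0,1\}^q$, reflect topics so that $y=0$. Then
$z_i\ge0$ and $d_i\ge0$.

In both cases, define $g(z)=z^+-z$ by \eqref{e:z} for all $z$ with
$z_i\ge-y$. This map is continuous and piecewise affine. Its pieces are
separated by at most $3nq$ thresholds on linear forms with nonnegative
coefficients. The forms are $z_i(l)$ if $C=I$, and $(Cz_i)(l)$ if $y=0$. On
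each piece, the Jacobian has nonnegative off-diagonal entries.

Every such $z$ with $g(z)\ge0$ is a valid state. Indeed, an agent maximizing
$z_i(l)$ has $z_i(l)\le d_i(l)\Psi(z_i)(l)\le1-y(l)$.

Start at $z_i=-y$, where $g\ge0$. Given $z$ with $g(z)\ge0$, take the piece on
which each form lies between its current value and its next larger threshold.
Let $J$ be the Jacobian there. Use linear programming to look for $e\ge0$ with
$\one^\top e=1$ and $Je\ge0$.
\begin{itemize}
\item If $e$ exists, move in direction $e$ until a threshold is reached. This
preserves $g\ge0$. A threshold must be reached, because the state space is
bounded.
\item Otherwise, by the Perron--Frobenius theorem, $J$ is Hurwitz and
$-J^{-1}\ge0$. Move toward $z^*=z-J^{-1}g(z)\ge z$, stopping at $z^*$ or at the
first threshold. Along the way, $g$ is a nonnegative multiple of $g(z)$. If
$z^*$ is reached, it is a fixed point.
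\end{itemize}
The forms never decrease, so there are at most $3nq+1$ rounds. The vectors $e$
and $z^*$ depend only on the piece and have polynomial bit length. Each
nonfinal round projects $z$ onto a threshold hyperplane, either along $e$ or
from the center $z^*$. In homogeneous coordinates this is a linear map of
polynomial bit length. Bit lengths thus grow additively over the
rounds.\hfill$\square$

\section{Proof of Theorem~\ref{t:hard}}

\subsection{Steady States}

The problem is in PPAD because $f$ is a Lipschitz, polynomial-time computable
self-map of a cube \cite{papadimitriou}.

For hardness we reduce from \textsc{Pure-Circuit}. An instance is a set of
nodes, each the output of exactly one gate. One must assign values in
$\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item A NOT gate negates a Boolean input.
\item A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either
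input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is
Boolean, and both equal the input if the input is Boolean.
\end{itemize}
This problem is PPAD-complete even when every node has total degree at most
three \cite[Corollary~2.3]{pure}.

Use one coordinate per node. For a gate with inputs $i,i'$, or the single
input $i$, give its outputs the fields
\[
\text{NOT: }-\xi_i,\qquad\text{NOR: }-\xi_i-\xi_{i'}-1,\qquad
\text{PURIFY: }\xi_i+\tfrac12\ \text{ and }\ \xi_i-\tfrac12 .
\]
Then $F/4$ satisfies \eqref{e:norm}. Apply Lemma~\ref{l:aff} with
$\varepsilon=\frac1{10}$. The network is connected and has bounded degree.
The numbers $\mu$, $\eta$, and $V_0$, and the Lipschitz constant of $V$, can be
taken independent of the instance.

Let $\|f(x)-x\|\le\delta$. Outside $\mathcal N$, one update lowers $V$ by at
least $\nu hV_0/8$, by \eqref{e:lyap}. So for a small constant $\delta$, we
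have $x\in\mathcal N$ and $\|\xi^+-\xi\|\le\delta/b\le\varepsilon\eta$. Now
\eqref{e:acc} gives
\[
F_j(\xi)>0.2\ \Rightarrow\ \xi_j>0.9,\qquad
F_j(\xi)<-0.2\ \Rightarrow\ \xi_j<-0.9 .
\]
Assign $1$ if $\xi_j>0.9$, assign $0$ if $\xi_j<-0.9$, and assign $\bot$
otherwise. Since $\|\xi\|\le1.1$, whenever a gate prescribes a Boolean output,
the field of that output has the required sign and magnitude at least $0.4$.
Also, one of the two fields of a PURIFY gate always has magnitude at least
$\frac12$. So the assignment is a solution.

\subsection{Prediction}

Let $g$ be a circuit of NOR gates, of depth $\Delta$, that maps Boolean vectors
to Boolean vectors of the same length. Let $\sigma$ be an input. It is
PSPACE-hard to distinguish whether the first bit of $g^t(\sigma)$ is always
false or eventually always true: let $g$ be one step of a polynomial-space
machine, with a first bit that records acceptance. We iterate $g$ with two
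clocked registers. Clocked simulation by continuous-time networks goes back at
least to \cite{orponen}.

We will emulate a ramp field with $\varepsilon\le0.01$. Measure time in units
of $1/\eta$ steps. Call a coordinate \emph{high} if it is at least $0.98$, and
\emph{low} if it is at most $-0.98$. Accuracy has two consequences. A
coordinate whose field stays at least $\frac12$ becomes high within five time
units. A high coordinate stays high while its field is at least $\frac12$. The
symmetric statements hold for low coordinates. With the NOR fields above, a
circuit whose inputs stay Boolean and constant thus settles within time
$5\Delta$.

\emph{Latches.} A latch with data $o$ and enable $e$ has three coordinates
$S,R,U$, with respective fields
\[
e+o-1,\qquad e-o-1,\qquad U+S-R .
\]
If $e$ is low, then $S$ and $R$ become low and stay low. While both are low, a
high or low value of $U$ is retained. If $e$ and $o$ are high for ten time
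units, then $R$ becomes low and $S$ and $U$ become high. Once $U$ is high and
$R$ is low, they remain so as long as $o$ is high, whatever $e$ does. The case
of low $o$ is symmetric.

\emph{Clock.} Fix a rational ramp field close to
$(\frac14-c_1^2-c_2^2)(c_1,c_2)+(-c_2,c_1)$. There is a constant
$\varepsilon_1>0$ such that its Euler sequences, with step and velocity error
at most $\varepsilon_1$, preserve the annulus $0.4\le\|c\|_2\le0.6$ and rotate
there with angular speed in $[\frac12,2]$. Divide this field by
$\Theta=1000(\Delta+1)$, and take a rational
$\varepsilon\le\min\{0.01,\varepsilon_1/\Theta\}$. The clock then turns by at
most $0.01$ radians in $5(\Delta+1)$ time units.

Add two enable coordinates $e_\pm$ with fields $\pm20c_1-3$. The field of
$e_+$ is at least $1$ for clock angles in $[-1,1]$. It is at most $-1$ on the
left half of the annulus and within $0.1$ radians of that half. The field of
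$e_-$ behaves symmetrically.

\emph{Registers.} Use two registers of latches, $U$ and $U'$. Register $U'$
has data $g(U)$ and enable $e_+$. Register $U$ has data $U'$ and enable $e_-$.
Using $\iota$, start with $c=(0,-\frac12)$, with $\sigma$ encoded in $U$ by the
values $\pm1$, and with all other coordinates equal to $-1$.

During a right half-turn, $e_-$ and the $S,R$ coordinates of $U$ are low, so
$U$ keeps its value. The circuit settles, and $U'$ takes and keeps the value
$g(U)$. During the last $0.1$ radians, $e_+$ and then the $S,R$ coordinates of
$U'$ become low. The left half-turn copies $U'$ into $U$ in the same way, and
ends with $e_-$ and the $S,R$ coordinates of $U$ low again. By induction, each
revolution applies $g$ once. A bit of $U$ that $g$ does not change stays high
or low throughout the revolution.

Hence the first coordinate of $U$ is always low in one case, and eventually
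always high in the other. By Remark~\ref{r:poly}, the network and its initial
state are computable in polynomial time.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{dellaposta} D.~DellaPosta, Y.~Shi, and M.~Macy, ``Why do liberals
drink lattes?'' \emph{Amer. J. Sociol.}, vol.~120, 2015.
\bibitem{nickerson} R.~S. Nickerson, ``Confirmation bias: A ubiquitous
phenomenon in many guises,'' \emph{Rev. Gen. Psychol.}, vol.~2, 1998.
\bibitem{mao} Y.~Mao, S.~Bolouki, and E.~Akyol, ``Spread of information with
confirmation bias in cyber-social networks,'' arXiv:1803.06377, 2018.
\bibitem{source} M.~H. Abedinzadeh and E.~Akyol, ``Multidimensional opinion
dynamics with confirmation bias: A multi-layer framework,'' arXiv:2603.21081,
2026.
\bibitem{degroot} M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer.
Statist. Assoc.}, vol.~69, 1974.
\bibitem{fj} N.~E. Friedkin and E.~C. Johnsen, ``Social influence and
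opinions,'' \emph{J. Math. Sociol.}, vol.~15, 1990.
\bibitem{parsegov} S.~E. Parsegov, A.~V. Proskurnikov, R.~Tempo, and N.~E.
Friedkin, ``Novel multidimensional models of opinion dynamics in social
networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{hk} R.~Hegselmann and U.~Krause, ``Opinion dynamics and bounded
confidence: Models, analysis and simulation,'' \emph{J. Artif. Soc. Soc.
Simul.}, vol.~5, 2002.
\bibitem{etesami} S.~R. Etesami and B.~Touri, ``Heterogeneous
Hegselmann--Krause dynamics need not converge,'' arXiv:2610.20783, 2026.
\bibitem{proskurnikov} A.~V. Proskurnikov and I.~Zabarianska, ``Cycles of
arbitrary period in multidimensional heterogeneous Hegselmann--Krause
dynamics,'' arXiv:2611.21656, 2026.
\bibitem{chazelle} B.~Chazelle, ``The dynamics of influence systems,'' in
\emph{Proc. FOCS}, 2012, arXiv:1204.3946.
\bibitem{chistikov} D.~Chistikov, G.~Lisowski, M.~Paterson, and P.~Turrini,
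``Convergence of opinion diffusion is PSPACE-complete,'' in \emph{Proc. AAAI},
2020, arXiv:1912.09864.
\bibitem{polacik} P.~Pol\'a\v{c}ik, ``Complicated dynamics in scalar
semilinear parabolic equations in higher space dimension,'' \emph{J.
Differential Equations}, vol.~89, 1991.
\bibitem{vakulenko} S.~Vakulenko, ``Complex attractors and patterns in
reaction--diffusion systems,'' \emph{J. Dynam. Differential Equations},
vol.~30, 2018.
\bibitem{radulescu} S.~Vakulenko and O.~Radulescu, ``Flexible and robust
patterning by centralized gene networks,'' arXiv:1110.4724, 2011.
\bibitem{nijholt} E.~Nijholt, T.~Pereira, F.~C. Queiroz, and D.~Turaev,
``Chaotic behavior in diffusively coupled systems,'' arXiv:2308.10472, 2023.
\bibitem{cotler} J.~Cotler and J.~Rubinfien, ``Turing's equations are Turing
universal,'' arXiv:2612.19500, 2026.
\bibitem{seung} H.~S. Seung, ``How the brain keeps the eyes still,''
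\emph{Proc. Natl. Acad. Sci. USA}, vol.~93, 1996.
\bibitem{ishikawa} S.~Ishikawa, ``Fixed points and iteration of a nonexpansive
mapping in a Banach space,'' \emph{Proc. Amer. Math. Soc.}, vol.~59, 1976.
\bibitem{marcus} C.~M. Marcus and R.~M. Westervelt, ``Dynamics of iterated-map
neural networks,'' \emph{Phys. Rev. A}, vol.~40, 1989.
\bibitem{attouch} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of
descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.},
vol.~137, 2013.
\bibitem{cybenko} G.~Cybenko, ``Approximation by superpositions of a sigmoidal
function,'' \emph{Math. Control Signals Systems}, vol.~2, 1989.
\bibitem{funahashi} K.~Funahashi and Y.~Nakamura, ``Approximation of dynamical
systems by continuous time recurrent neural networks,'' \emph{Neural
Networks}, vol.~6, 1993.
\bibitem{chandrasekaran} R.~Chandrasekaran, ``A special case of the
complementary pivot problem,'' \emph{Opsearch}, vol.~7, 1970.
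\bibitem{papadimitriou} C.~H. Papadimitriou, ``On the complexity of the parity
argument and other inefficient proofs of existence,'' \emph{J. Comput. System
Sci.}, vol.~48, 1994.
\bibitem{pure} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos,
``Pure-Circuit: Strong inapproximability for PPAD,'' in \emph{Proc. FOCS},
2022, arXiv:2209.15149.
\bibitem{orponen} P.~Orponen, ``The computational power of continuous time
neural networks,'' in \emph{Proc. SOFSEM}, 1997.
\end{thebibliography}
\end{document}
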